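\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\begin{center}
{\Large Sliding mode control of the Hodgkin--Huxley cable\\ from a single electrode}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small \noindent Abstract. We consider a Hodgkin--Huxley cable of arbitrary finite length with a relay acting at one endpoint only. The relay forces the potential at that point to slide along a command, which is computed from the charge delivered by the same electrode. We construct one command law, depending only on a priori bounds for the length, the conductances and the kinetics, which brings the whole cable to rest from every continuous initial state. The rest state may be unknown and unstable. It must satisfy a static nondegeneracy condition, which for a homogeneous membrane says that the steady current--voltage curve has only one zero, a simple one. The total time spent at distance more than $\varepsilon$ from rest is $O(\log(1/\varepsilon))$. If the model is known, every steady or periodic solution with Lipschitz electrode potential is approached at any exponential rate below the one given by clamping the entire cable. No control at the endpoint exceeds that rate for all data. The proofs rest on a weighted parametrix for the heat operator which absorbs the memory of the gating variables.}

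\bigskip

MSC2020 Subject classification: 35K57, 35Q92, 93B12, 93C20, 93C40, 92C20

\section{Introduction}

The equations of Hodgkin and Huxley \cite{HH} came from experiments in which a wire, threaded along a giant axon, held a whole stretch of membrane at one potential. An ordinary electrode touches a nerve cell at a single point. The resulting loss of control over the distant membrane is known as the space-clamp problem (see, e.g., \cite{WM}).

Cavaterra, En\u{a}chescu and Marinoschi \cite{CEM} proposed sliding mode control as a way to stop repetitive firing. They proved that the current $-\rho\,\mathrm{sign}(v-v^*)$, with $\rho$ large, brings the potential $v$ to a target $v^*$ in finite time. Their result is global and requires only bounds on the coefficients, but it needs a sensor and an actuator at every point of the axon. We ask whether one electrode is enough.

For localized controls, the results known to us are of other kinds. For the FitzHugh--Nagumo system, Breiten and Kunisch \cite{BK1}, \cite{BK2} obtained local stabilization, and Kunisch and Souza \cite{KS} obtained local controllability with a control region that sweeps the domain. Berger, Breiten, Puche and Reis \cite{BBPR} obtained tracking of finitely many outputs. For scalar semilinear heat equations, the global boundary feedbacks in \cite{KK}, \cite{KF} restrict the size of the nonlinearity. Null controllability holds for every globally Lipschitz nonlinearity \cite{FI}, but this route is closed here. The gating variables act as a memory, and memory destroys null controllability from a fixed region (see \cite{GI}, \cite{Mem}).

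After a normalization of the capacitance and of the diffusion coefficient, the model reads
\begin{align}
v_t-v_{xx}+f_1(x,w)v&=f_2(x,w), \tag{1.1}\\
w^j_t&=-h_1^j(v)w^j+h_2^j(v),\quad j=1,\dots,J, \tag{1.2}\\
v_x(t,L)&=0, \tag{1.3}
\end{align}
for $t>0$ and $0<x<L$. In the classical case $w=(n,m,h)$, $h_1^j=\alpha_j+\beta_j$, $h_2^j=\alpha_j$, where $\alpha_j,\beta_j$ are the rates in \cite{HH}, and
\[
f_1=g_Kn^4+g_{Na}m^3h+g_l,\qquad f_2=g_KV_Kn^4+g_{Na}V_{Na}m^3h+g_lV_l+I_0 .
\]
The conductances and the bias current $I_0$ may depend on $x$. The only control is the current $I$ injected at $x=0$, given by the relay
\begin{equation}
-v_x(t,0)=I(t)\in-\rho\,\mathrm{sign}\,(v(t,0)-\theta(t)),\qquad \mathrm{sign}\,0=[-1,1]. \tag{1.4}
\end{equation}
The command $\theta$ may depend only on past readings of the charge $\int_{t-\Delta}^tI\,ds$, for a fixed $\Delta>0$. This is the filtered equivalent control of \cite{U}.

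Holding $\theta$ at the resting value does not suffice. For a homogeneous cable it shifts the lowest eigenvalue of $-\partial_x^2$ only to $(\pi/2L)^2$. A linearly unstable rest state therefore remains unstable when $L$ is large.

Our main result, Theorem 3.1, gives a command law that brings the whole cable to rest from every initial state, with $I(t)\to0$. The law uses only a priori bounds, and the rest state is subject only to the static condition (iii) of Section 3. If the model is known, Theorem 3.2 gives convergence to steady and periodic solutions at any rate below $\gamma^*$, the rate at which the gates relax in the distributed sliding mode of \cite{CEM}. Both results tolerate small errors in the readings. To our knowledge, they are the first global feedback results for a Hodgkin--Huxley cable of arbitrary length with one electrode.

In Section 2 we prove that the cable can be steered and observed from $x=0$, with exponential estimates. The Green function used there is of the type found in inverse scattering for the heat operator \cite{ABF}. The absorption of a memory term by a weight goes back to \cite{BuK}, and weights with an initial layer appear in \cite{BEG}. The fixed point scheme follows \cite{FPZ}, \cite{FI}, and the observation estimate is a form of incremental detectability \cite{SW}. In Section 3 we close the loop. The command law combines switching upon failure \cite{Ma}, \cite{FB} with a zooming quantizer \cite{BL} and a comparison with earlier records, in the spirit of \cite{XG}. In Section 4 we show that the rate $\gamma^*$ cannot be exceeded.

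\medskip

\noindent\textbf{Notation.} We write $X=(v,w)$ and $P=\partial_t-\partial_x^2$. The space $\mathbb R^J$ carries the maximum norm, $\|\cdot\|$ is the supremum norm on $[0,L]$, and $\|X\|=\max\{\|v\|,\|w\|\}$. A \emph{state} is a continuous map $[0,L]\to\mathbb R\times[0,1]^J$. The heat kernel, extended by zero for $t<0$, is denoted by $\Gamma$. Constants $C$ may change from line to line.

\section{The open-loop system}

We fix a number $M\ge1$ and a nondecreasing function $\Lambda:[0,\infty)\to[1,\infty)$, and we assume:

\begin{itemize}
\item[(i)] $M^{-1}\le L\le M$; the functions $f_1,f_2$ are continuous on $[0,L]\times[0,1]^J$ and $M$-Lipschitz in $w$, with $M^{-1}\le f_1\le M$ and $|f_2|\le M$;

\item[(ii)] $0\le h_2^j\le h_1^j$; on each interval $[-r,r]$ both functions are $\Lambda(r)$-Lipschitz, and $\Lambda(r)^{-1}\le h_1^j\le\Lambda(r)$.
\end{itemize}

The classical model, of any length, satisfies (i)--(ii) for suitable $M$ and $\Lambda$. Equation (1.2) preserves $[0,1]$. All constants may depend on $M$ and $\Lambda$.

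\medskip

\noindent\textbf{Definition 2.1.} A \emph{solution} on a time interval is a continuous curve of states $X=(v,w)$ which satisfies (1.2) pointwise and whose even extension across $x=L$ satisfies the evenly extended equation (1.1) in distributions. No condition is imposed at $x=0$. For $0<\Delta\le1$, its \emph{charge} is
\begin{equation}
y(t)=\int_0^L\big(v(t)-v(t-\Delta)\big)dx+\int_{t-\Delta}^t\int_0^L(f_1v-f_2)\,dx\,ds. \tag{2.1}
\end{equation}
The solution is \emph{of type} $(K,\gamma)$, where $K\ge1$ and $\gamma>0$, if
\begin{equation}
|v|\le K,\qquad \exp\Big(-\int_s^th_1^j(v(r,x))\,dr\Big)\le Ke^{-\gamma(t-s)}\quad\text{for all }s\le t,\ x,\ j. \tag{2.2}
\end{equation}

\medskip

If $I=-v_x(\cdot,0)$ is bounded, then $y(t)=\int_{t-\Delta}^tI\,ds$. Every solution with $|v|\le K$ is of type $(K,1/\Lambda(K))$.

We shall use the following \emph{interior estimate}, a consequence of the local $L^p$ theory (see \cite{LSU}, Chapter IV). Let $u$ and $Pu$ be bounded on a rectangle. Then, away from its parabolic boundary, the $\frac12$-H\"older norm of $u$ and the $\frac14$-H\"older norm of $u_x$ are at most $C(\sup|u|+\sup|Pu|)$.

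For the rest of this section, $\bar X=(\bar v,\bar w)$ is a solution of type $(K,\gamma)$ starting at a time $s_0$, and $0<\mu<\gamma$. Constants may also depend on $K,\gamma,\mu$. For a second pair $(v,w)$ we set $p=v-\bar v$, $z=w-\bar w$ and
\[
\mathcal N=-f_1(x,w)p-\big(f_1(x,w)-f_1(x,\bar w)\big)\bar v+f_2(x,w)-f_2(x,\bar w).
\]
Thus (1.1) is equivalent to $Pp=\mathcal N$. In the next lemma no bound on $v$ is assumed, although the rates may grow arbitrarily fast.

\medskip

\noindent\textbf{Lemma 2.1.} \textit{There is $C_0\ge1$ such that every continuous curve of states $(v,w)$ satisfying} (1.2) \textit{obeys}
\begin{equation}
|z(t,x)|+|\mathcal N(t,x)|\le C_0\Big(e^{-\mu(t-s_0)}\|z(s_0)\|+\sup_{s_0\le s\le t}e^{-\mu(t-s)}|p(s,x)|\Big). \tag{2.3}
\end{equation}
\textit{If $X=(v,w)$ is a solution, then moreover}
\begin{gather}
\|X(t)-\bar X(t)\|\le Ce^{C(t-s_0)}\Big(\|X(s_0)-\bar X(s_0)\|+\sup_{[s_0,t]}|p(\cdot,0)|\Big), \tag{2.4}\\
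|y(t)-\bar y(t)|\le C\sup_{[t-\Delta,t]}\|X-\bar X\|. \tag{2.5}
\end{gather}

\noindent\textbf{Proof.} Fix $t,x,j$. Let $s'$ be the last time in $[s_0,t]$ at which $|p(\cdot,x)|\ge1$. Then $|z^j(s',x)|\le1\le|p(s',x)|$. If there is no such time, let $s'=s_0$. On $(s',t)$ we have $|v|\le K+1$, so that
\[
|z^j_t+h_1^j(\bar v)z^j|\le2\Lambda(K+1)|p|.
\]
By (2.2),
\[
|z^j(t,x)|\le Ke^{-\gamma(t-s')}|z^j(s',x)|+\frac{2K\Lambda(K+1)}{\gamma-\mu}\sup_{s'\le s\le t}e^{-\mu(t-s)}|p(s,x)|.
\]
Since $|\mathcal N|\le M|p|+M(K+1)|z|$, we obtain (2.3), and also (2.5) by (2.1). The maximum principle gives
\[
\|p(t)\|\le\|p(s_0)\|+\sup_{[s_0,t]}|p(\cdot,0)|+\int_{s_0}^t\|\mathcal N\|\,ds.
\]
Now (2.4) follows from (2.3) and Gronwall's lemma. \hfill$\square$

\medskip

Estimate (2.3) is pointwise in $x$, so it survives multiplication by any spatial weight. We exploit this by building an approximate inverse of $P$ whose weighted norm is smaller than $1/C_0$. Set
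\[
\tau=(32C_0M)^{-2},\qquad\sigma=\frac{64M}{\tau},\qquad
\lambda(t)=\int_0^t\max\{-\mu,\ \sigma^2-\tau^{-2}(|s|-\tau)^+\}\,ds.
\]
Then $\lambda'=\sigma^2$ on $[-\tau,\tau]$ and $|\lambda''|\le\tau^{-2}$. Moreover,
\begin{equation}
\lambda(t)+\mu t\ \text{ is bounded and nondecreasing on }\mathbb R. \tag{2.6}
\end{equation}
For $-\mu\le b\le\sigma^2$ and $\kappa=\sqrt{\sigma^2-b}$, the function
\[
G_b(t,x)=\Gamma(t,x)-\frac1{2\pi}\int_{-\kappa}^{\kappa}e^{(ik-\sigma)x+(ik-\sigma)^2t}\,dk
\]
is a real fundamental solution of $P$, and $G_{\sigma^2}=\Gamma$. Let $\chi$ be smooth and even, nonincreasing on $[0,\infty)$, equal to $1$ on $[0,\tau/2]$ and to $0$ on $[\tau,\infty)$. We define
\begin{align*}
E_b(t,x,x')&=\chi(t)\big(G_b(t,x-x')+G_b(t,2L-x-x')\big),\\
S_b(t,x,x')&=\chi'(t)\big(G_b(t,x-x')+G_b(t,2L-x-x')\big).
\end{align*}
These kernels are even in $x$ about $L$. For $x,x'\in(0,L)$ we have $PE_b=\delta(t)\delta(x-x')+S_b$.

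\medskip

\noindent\textbf{Lemma 2.2.} \textit{Let $x,x'\in[0,L]$, $t\ne s$, and $b\in\{\lambda'(t),\lambda'(s)\}$. With $W=e^{\sigma(x-x')-\lambda(t)+\lambda(s)}$ we have}
\begin{equation}
W|E_b(t-s,x,x')|\le\frac{2\chi(t-s)}{|t-s|^{1/2}},\qquad W|S_b(t-s,x,x')|\le\frac{8|\chi'(t-s)|}{\sigma\tau}. \tag{2.7}
\end{equation}
\textit{The integrals of the two right-hand sides over $\mathbb R\times(0,L)$ are at most $1/(4C_0)$ and $1/4$, respectively.}

\medskip

\noindent\textbf{Proof.} For $t>0$, a shift of the contour gives $\Gamma=\frac1{2\pi}\int_{\mathbb R}e^{(ik-\sigma)x+(ik-\sigma)^2t}dk$. Hence, for $t\ne0$,
\[
e^{\sigma x-bt}G_b(t,x)=\frac{\mathrm{sign}\,t}{2\pi}\int_{\{(k^2-\kappa^2)t>0\}}e^{-(k^2-\kappa^2)t}\,e^{ik(x-2\sigma t)}\,dk.
\]
On the domain of integration the amplitude is at most $e^{-(|k|-\kappa)^2|t|}$. Extended by zero, it has total variation at most $4$. Estimating directly, and then by parts, we get
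\[
e^{\sigma x-bt}|G_b(t,x)|\le\min\big\{(4\pi|t|)^{-1/2},\ |x-2\sigma t|^{-1}\big\}.
\]
If $|x|\le2L$ and $\chi'(t)\ne0$, then $|x-2\sigma t|\ge\sigma\tau/2$. The reflected term obeys the same bounds as the direct one, because $2L-x-x'\ge x-x'$. For $|t-s|\le\tau$ we have $|\lambda(t)-\lambda(s)-b(t-s)|\le1/2$, and $e^{1/2}<2$. This proves (2.7). The two integrals equal $8L\sqrt\tau$ and $16L/(\sigma\tau)$. \hfill$\square$

\medskip

We can now steer the cable from an arbitrary state.

\medskip

\noindent\textbf{Theorem 2.1.} \textit{Let} (i)--(ii) \textit{hold, let $\bar X$ be of type $(K,\gamma)$ on $[0,\infty)$, and let $0<\mu<\gamma$. There is $C_s=C_s(M,\Lambda,K,\gamma,\mu)\ge1$ such that from every state $X_0$ there starts a solution $X$ with}
\begin{equation}
\|X(t)-\bar X(t)\|\le C_sDe^{-\mu t},\qquad|p(t,0)-p(s,0)|\le C_sD|t-s|^{1/2} \tag{2.8}
\end{equation}
\textit{for all $t,s\ge0$, where $D=\|X_0-\bar X(0)\|$.}

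\medskip

\noindent\textbf{Proof.} For $g$ continuous on $[0,\infty)\times[0,L]$ put $\|g\|_+=\sup e^{\sigma x-\lambda(t)}|g(t,x)|$ and
\[
(\mathcal Eg)(t,x)=\int_0^\infty\!\!\int_0^LE_{\lambda'(s)}(t-s,x,x')g(s,x')\,dx'ds.
\]
Define $\mathcal S$ in the same way from $S_b$. Then $P\mathcal Eg=g+\mathcal Sg$, and $\mathcal Eg$ satisfies (1.3). Also $\mathcal Eg$ vanishes at $t=0$: for $s\le\tau$ the kernel is built from $\Gamma$, and for $s\ge\tau$ we have $\chi(-s)=0$. By Lemma 2.2,
\[
\|\mathcal Eg\|_+\le\frac{\|g\|_+}{4C_0},\qquad\|\mathcal Sg\|_+\le\frac{\|g\|_+}4.
\]

Let $X_0=(v_0,w_0)$ and $p_0=v_0-\bar v(0)$. Let $q$ solve $Pq=0$ with $q(0,\cdot)=p_0$, $q(t,0)=p_0(0)$ and $q_x(t,L)=0$, so that $|q|\le D$. Given $g$, set
\[
p=\chi q+\mathcal Eg,\qquad v=\bar v+p.
\]
Solve (1.2) with datum $w_0$, form $\mathcal N$, and define
\[
\Psi g=\mathcal N-\mathcal Sg-\chi'q.
\]
A fixed point of $\Psi$ gives $Pp=\mathcal N$, that is, a solution starting from $X_0$.

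By (2.6), $e^{-\lambda(t)}e^{-\mu(t-s)}\le e^{-\lambda(s)}$ for $s\le t$. Hence (2.3) yields $\|\mathcal N\|_+\le C_0\|p\|_++CD$, and therefore
\[
\|\Psi g\|_+\le\tfrac12\|g\|_++C'D.
\]
Thus $\Psi$ maps the convex set $\mathcal M=\{g:\|g\|_+\le2C'D\}$ into itself.

We use the topology of locally uniform convergence, in which $\mathcal M$ is closed. The elements of $\mathcal M$ are bounded by $CD$. The kernels vanish for $|t-s|\ge\tau$ and, apart from the terms $\chi\Gamma$, they are smooth in $(t,x)$ uniformly in $b$. So $\mathcal E$ and $\mathcal S$ are continuous on $\mathcal M$, and their values have $\frac12$-H\"older norms at most $CD$. The map $p\mapsto\mathcal N$ is continuous by (ii). Consequently $\Psi$ is continuous and $\Psi(\mathcal M)$ is relatively compact.

The Schauder--Tychonoff theorem provides a fixed point. The first estimate in (2.8) follows from $\|p\|_+\le CD$, (2.6) and (2.3). The second follows from $p(t,0)=\chi(t)p_0(0)+\mathcal Eg(t,0)$. \hfill$\square$

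\medskip

The transposed kernel shows that the record of the electrode determines the state, up to an exponentially fading error. For a function $g$ on $[s_0,s_1]$ we write $[g]_\mu=\sup_te^{-\mu(s_1-t)}\|g(t)\|$.

\medskip

\noindent\textbf{Theorem 2.2.} \textit{Let} (i)--(ii) \textit{hold and let $0<\mu<\gamma$. There is $\Delta_0=\Delta_0(M,\Lambda,K,\gamma,\mu)\in(0,1]$ with the following property. Let $\Delta\le\Delta_0$ and $s_1-s_0\in\Delta\mathbb N$. Let $X,\bar X$ be solutions on $[s_0,s_1]$, with $\bar X$ of type $(K,\gamma)$. Then $[X-\bar X]_\mu\le CD$, where}
\begin{align*}
D={}&e^{-\mu(s_1-s_0)}\|X(s_0)-\bar X(s_0)\|+[p(\cdot,0)]_\mu\\
&+\max_{t=s_0+\Delta,\,s_0+2\Delta,\dots,\,s_1}e^{-\mu(s_1-t)}|y(t)-\bar y(t)|
\end{align*}
\textit{and $C$ depends only on $M,\Lambda,K,\gamma,\mu,\Delta$.}

\medskip

\noindent\textbf{Proof.} We may take $s_1=0$. In the estimates below the constants do not depend on $\Delta$. Let $q$ solve $Pq+\mu q=0$ and (1.3), with the same values as $p$ at $t=s_0$ and at $x=0$. The maximum principle for $e^{\mu t}q$ gives $[q]_\mu\le D$. Put
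\[
u=p-q,\qquad g=Pu=\mathcal N+\mu q,
\]
and extend both by zero for $t<s_0$. Since $u(t,0)=0$, odd reflection and the interior estimate show that $\omega=u_x(\cdot,0)$ is H\"older continuous. With $\|u\|_-=\sup_{t\le0,\,x}e^{-\sigma x-\lambda(t)}|u|$, (2.3) and (2.6) give
\begin{equation}
\|g\|_-\le C_0\|u\|_-+CD. \tag{2.9}
\end{equation}

Fix $t\le0$ and $x\in(0,L)$, and let $b=\lambda'(t)$. The function $(s,x')\mapsto E_b(t-s,x',x)$ has zero $x'$-derivative at $x'=L$. It vanishes for $s>0$: this is due to $G_b=\Gamma$ if $t\ge-\tau$, and to $\chi$ otherwise. Green's formula therefore reads
\begin{align*}
u(t,x)={}&\int_{-\infty}^0\!\int_0^L\big(E_b(t-s,x',x)g(s,x')-S_b(t-s,x',x)u(s,x')\big)dx'ds\\
&-\int_{-\infty}^0E_b(t-s,0,x)\,\omega(s)\,ds.
\end{align*}
By Lemma 2.2, with $x$ and $x'$ exchanged,
\[
\|u\|_-\le\frac{\|g\|_-}{4C_0}+\frac{\|u\|_-}4+C[\omega]_\mu.
\]
The norms $\|\cdot\|_-$ and $[\cdot]_\mu$ are equivalent by (2.6). Using (2.9) we obtain
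\begin{equation}
[u]_\mu+[g]_\mu\le C([\omega]_\mu+D). \tag{2.10}
\end{equation}

Next, we integrate $Pu=g$ over a sampling interval and use (2.1):
\[
\int_{t-\Delta}^t\omega\,ds=\bar y(t)-y(t)+\int_0^L\big(q(t)-q(t-\Delta)\big)dx+\mu\int_{t-\Delta}^t\int_0^Lq\,dx\,ds.
\]
The right-hand side is at most $CDe^{-\mu t}$ in modulus. By the interior estimate, the oscillation of $\omega$ on this interval is at most $C\Delta^{1/4}e^{-\mu t}([u]_\mu+[g]_\mu)$. Hence
\[
[\omega]_\mu\le C\Delta^{1/4}([u]_\mu+[g]_\mu)+CD/\Delta.
\]
For $\Delta$ small, the first term is absorbed in (2.10). Thus $[p]_\mu\le CD/\Delta$, and (2.3) gives the bound for $z$. \hfill$\square$

\section{The closed-loop system}

We begin with the relay, for a given command. The comparison argument is a boundary version of the one in \cite{CEM}.

\medskip

\noindent\textbf{Lemma 3.1.} \textit{Let} (i)--(ii) \textit{hold, let $\rho>0$ and let $\theta$ be Lipschitz. For every initial state, problem} (1.1)--(1.4) \textit{has a unique global solution. If $|\theta|\le r$ on $[s,t]$, with $r\ge M^2$, then}
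\begin{equation}
\|v(t)\|\le r+e^{-(t-s)/M}\|v(s)\|. \tag{3.1}
\end{equation}
\textit{Suppose also that $K_0\ge M^2+1$, that $|\theta|\le K_0-1$ and $|\theta'|\le K_1$, and that}
\begin{equation}
\rho\ge M\big(M(K_0+1)+K_1+2K_0\big). \tag{3.2}
\end{equation}
\textit{Then}
\begin{equation}
\|v(t)\|\le K_0,\quad v(t,0)=\theta(t)\quad\text{for }t\ge T^*:=1+M\log(1+\|v_0\|). \tag{3.3}
\end{equation}

\noindent\textbf{Proof.} The function $u=v-\theta$ must solve
\[
u_t+\partial\varphi(u)\ni g:=f_2-f_1v-\theta',\qquad\varphi(u)=\frac12\int_0^Lu_x^2\,dx+\rho|u(0)|,
\]
in $L^2(0,L)$. For a given bounded $g$, this inclusion has a unique strong solution (see \cite{Br}, Theorem 3.6). It is continuous, because its source and boundary flux are bounded and its initial datum is continuous. Testing with positive parts shows that two sources $g_1,g_2$ give solutions which differ by at most $\int_0^t\|g_1-g_2\|\,ds$. The contraction principle then yields a unique local solution of the coupled problem.

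The right-hand side of (3.1) is a supersolution of (1.1), and $I=-\rho$ whenever $v(t,0)$ exceeds it. The symmetric statement holds for its negative. Testing with positive parts gives (3.1), so the solution is global.

For $t\ge T^*-1$ we now have $|v|\le K_0$, $|u|\le2K_0$ and $|g|\le M(K_0+1)+K_1$. Set
\[
U(t,x)=2K_0(T^*-t)^++\rho\Big(x-\frac{x^2}{2L}\Big).
\]
By (3.2), $PU\ge|g|$. Also $U\ge0$, $U_x(t,0)=\rho$, $U_x(t,L)=0$, and $U\ge|u|$ at $t=T^*-1$. If $u(t,0)>U(t,0)$, then $u_x(t,0)=\rho$. So the boundary term vanishes when we test with $(u-U)^+$, and we get $u\le U$. In the same way $-u\le U$. Since $U(t,0)=0$ for $t\ge T^*$, (3.3) follows. \hfill$\square$

\medskip

We now describe the command law. It is defined in terms of:
\begin{itemize}
\item rates $0<\mu<\nu$ and levels $1\le R\le B$;
\item a step $\Delta$ with $1/\Delta\in\mathbb N$, an even integer $T\ge2$, and a multiple $N$ of $1/\Delta$;
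\item a set $O$, equal to $\mathbb R$ or to $\{0\}$, and two $1$-periodic signals $\theta^\circ,y^\circ$.
\end{itemize}
The \emph{nodes} are the multiples of $N^{-2}$. The command is $\theta=\theta^\circ+\vartheta$, where $\vartheta$ is continuous, affine between nodes, and $\vartheta(0)=0$. The controller receives a reading $Y$ such that
\begin{equation}
\Big|Y(t)+y^\circ(t)-\int_{(t-\Delta)^+}^tI\,ds\Big|\le\xi,\qquad t\ge0. \tag{3.4}
\end{equation}
The error level $\xi\in[0,1]$ is not known to it. We set $\vartheta=Y=0$ for $t<0$.

Let $\Phi$ be the finite set of maps $\phi$ from the nodes in $[0,T]$ to $N^{-1}\mathbb Z\cap[-N,N]$ with $\phi(0)=0$, arranged in a cyclic order. The controller keeps a \emph{table}, which assigns an element of $\Phi$ to each of the cells defined in Step 3. At the time $t_k=kT$ it proceeds as follows.

\medskip

\textbf{Step 1.} Compute the \emph{activity}
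\[
a_k=\max\Big\{e^{-\nu t_k},\ \min_{c\in O}\ \sup_{0\le t\le t_k}e^{-\nu(t_k-t)}\big(|\vartheta(t)-c|+|Y(t)|\big)\Big\}
\]
and the \emph{scale} $d_k\in2^{\mathbb Z}$ defined by $d_k/2<a_k\le d_k$.

\textbf{Step 2.} If $k\ge1$ and $a_k>e^{-\mu T}a_{k-1}$, say that cycle $k-1$ has \emph{failed}. In this case replace the table entry of its cell by the next element of $\Phi$.

\textbf{Step 3.} Form the \emph{cell} of cycle $k$. It consists of $d_k$ and of the integer parts of $N\vartheta(t_k-s)/d_k$ and $NY(t_k-s)/d_k$, for all nodes $s\in[0,N]$.

\textbf{Step 4.} Let $\phi$ be the table entry of this cell. At each node $s\in[0,T]$, let $\vartheta(t_k+s)$ be the number $\vartheta(t_k)+d_k\phi(s)$, truncated to $[-B,B]$ if $s<T/2$ and to $[-R,R]$ if $s\ge T/2$.

\medskip

The command on $[t_k,t_{k+1}]$ is thus fixed at time $t_k$. When $\theta^\circ$ is Lipschitz, Lemma 3.1 shows that the closed loop has a unique global solution for any given reading errors.

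To state the main result, put $w_\infty^j=h_2^j/h_1^j$ and let
\[
F(x,r)=f_1(x,w_\infty(r))\,r-f_2(x,w_\infty(r))
\]
be the steady current--voltage relation. We assume:

\begin{itemize}
\item[(iii)] there is a rest state $X^*=(v^*,w_\infty(v^*))$, that is, $v^*_{xx}=F(x,v^*)$ and $v^*_x(0)=v^*_x(L)=0$, such that
\[
\big(F(x,r)-F(x,v^*(x))\big)\big(r-v^*(x)\big)\ge M^{-1}\big(r-v^*(x)\big)^2\quad\text{for all }x,\ r.
\]
\end{itemize}

For a homogeneous membrane with smooth coefficients, (iii) holds with some $M$ whenever $F$ has exactly one zero and $F'>0$ there. The condition does not involve the time constants of the gates and does not imply stability. It is the situation in which the classical membrane loses stability through a Hopf bifurcation and fires repetitively (see the computations in \cite{RM}).

\medskip

\noindent\textbf{Theorem 3.1.} \textit{Let $O=\mathbb R$ and $\theta^\circ=y^\circ=0$, and let all table entries be initially zero. The remaining parameters, the gain $\rho$ and a constant $C$ can be chosen, depending only on $M$ and $\Lambda$, so that the following holds for every cable satisfying} (i)--(iii) \textit{and every initial state.}

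\textit{The sliding mode $v(t,0)=\theta(t)$ holds for $t\ge T^*$. For every $\varepsilon\in(0,1]$ with $\varepsilon\ge C\xi$, the set $\{t:\|X(t)-X^*\|>\varepsilon\}$ is bounded, and}
\begin{equation}
\mathrm{meas}\,\{t\ge0:\|X(t)-X^*\|>\varepsilon\}\le T^*+C\log(2/\varepsilon). \tag{3.5}
\end{equation}
\textit{If $\xi=0$, then $\|X(t)-X^*\|\to0$ and $I(t)\to0$ as $t\to\infty$.}

\medskip

When the model is known, the table can be filled in advance and (iii) is not needed. Let $X^*$ be a time-periodic solution, possibly steady. By a parabolic rescaling we may take the period to be $1$. Set
\begin{equation}
\gamma_j(x)=\int_0^1h_1^j(v^*(t,x))\,dt,\qquad\gamma^*=\min_{j,x}\gamma_j(x). \tag{3.6}
\end{equation}
If $v=v^*$ on the whole cable, as in \cite{CEM}, then $\gamma^*$ is the slowest decay rate of $w-w^*$.

\medskip

\noindent\textbf{Theorem 3.2.} \textit{Let} (i)--(ii) \textit{hold, let $X^*$ be a $1$-periodic solution with $v^*(\cdot,0)$ Lipschitz, and let $0<\mu<\gamma^*$. Take $O=\{0\}$ and $\theta^\circ=v^*(\cdot,0)$, and let $y^\circ$ be the charge of $X^*$. There are parameters, a gain $\rho$, a constant $C$ and a fixed table such that, with Step} 2 \textit{omitted and for every initial state,}
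\begin{equation}
v(t,0)=\theta(t),\qquad\|X(t)-X^*(t)\|\le C\big(e^{-\mu(t-T^*)}+\xi\big)\qquad\text{for }t\ge T^*. \tag{3.7}
\end{equation}

\medskip

We treat the two settings together, as cases A and B respectively, and begin by choosing the parameters.

\emph{Case A.} The maximum principle gives $|v^*|\le M^2$. We take $R=M^2+1$ and $c^*=v^*(0)$. We let $C_s$ be the constant of Theorem 2.1 for the type $(R,1/\Lambda(R))$ and the rate $1/(2\Lambda(R))$.

\emph{Case B.} We take $R=\max\{M^2,\sup|v^*|\}+1$, $c^*=0$ and $\mu<\nu<\nu'<\gamma^*$. The target is of type $(K^*,\gamma^*)$ with $K^*=Re^{\gamma^*}$. We let $C_s$ correspond to this type and to the rate $\nu$.

In both cases we put
\[
B=R+3RC_s,\qquad K_0=B+R+1,\qquad\gamma_0=1/\Lambda(K_0).
\]
In case A we then take $\nu=\gamma_0/3$ and $\mu=\nu/2$. Thus in both cases (2.8) is available for $\bar X=X^*$ with the rate $\nu$. Moreover $v^*(\cdot,0)=\theta^\circ+c^*$, $|c^*|\le R-1$, and the charge of $X^*$ is $y^\circ$.

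We fix $\Delta$ so small that Theorem 2.2 applies to the type $(K_0,\gamma_0)$ with the rates $\gamma_0/3$ and $2\gamma_0/3$. In case B we also require that it apply to the type $(K',\gamma^*)$ with the rates $\nu$ and $\nu'$, where
\[
K'=K_0K^*\exp\big(\Lambda(K_0)e^\nu/\nu\big).
\]
The length $T$ of a cycle is fixed in the next lemma, subject to
\begin{equation}
K_0e^{-T/(2M)}\le1,\qquad3RC_se^{-\nu T/2}\le1. \tag{3.8}
\end{equation}
After it we fix $N$, and finally $\rho$ by (3.2), with $K_1=\mathrm{Lip}\,\theta^\circ+2BN^2$.

Whatever the table, (3.3) then holds. Let $t_*$ be the first multiple of $T$ with $t_*\ge T^*+T$. In the second half of each cycle $|\theta|\le2R$. Hence (3.1) and (3.8) give
\begin{equation}
\|X(t_k)-X^*(t_k)\|\le3R\qquad\text{for }t_k\ge t_*. \tag{3.9}
\end{equation}
We call cycle $k$ \emph{late} if $t_k\ge t_*+N$, and for such cycles we set
\[
A_k=\max\{a_k,\ e^{-\nu(t_k-t_*)},\ N\xi\}.
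\]
A late cycle is \emph{regular} if $A_k=a_k$.

\medskip

\noindent\textbf{Lemma 3.2.} \textit{One can choose $T$, $N$ and $C_3\ge1$, in case A depending only on $M$ and $\Lambda$, with the following properties.}

(a) \textit{In every late cycle, $\sup_{[t_k,t_{k+1}]}\|X-X^*\|+a_{k+1}\le C_3A_k$.}

(b) \textit{For a given cable and target, every cell has a winning entry $\phi\in\Phi$. This means that no regular cycle with this cell fails when $\phi$ is used, whatever the initial state, the reading errors and the entries used earlier.}

\medskip

\noindent\textbf{Proof.} In parts 1--3 the constants $C,C_1,C_2$ do not depend on $T,N,\rho$.

\emph{1. The activity controls the state.} We claim that, for late $k$,
\begin{align}
|\vartheta(t)-c^*|+|Y(t)|&\le C_1A_ke^{\nu(t_k-t)},\qquad0\le t\le t_k, \tag{3.10}\\
\|X(t)-X^*(t)\|&\le C_1A_ke^{\nu(t_k-t)},\qquad t_*\le t\le t_k. \tag{3.11}
\end{align}
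The second bound follows from the first, after enlarging $C_1$, by (3.3), (3.4) and Theorem 2.2 with $\bar X=X^*$ and the rate $\nu$. In case B the first bound is immediate from Step 1. In case A we must show that the minimizer $c$ in Step 1 satisfies $|c-c^*|\le CA_k$.

For $0\le s\le1$, we apply Theorem 2.2 on $[t_*,t_k]$, with the rate $\nu$, to $X$ and $X(\cdot-s)$. Both are of type $(K_0,\gamma_0)$. For both, the electrode potential and the charge differ from $c$ and $0$ by at most $CA_ke^{\nu(t_k-t)}$. We get
\[
\|X(t_k-s)-X(t_k)\|\le CA_k,\qquad0\le s\le1.
\]
Integrating (1.2) over $[t_k-1,t_k]$ now gives $\|w(t_k)-w_\infty(v(t_k))\|\le CA_k$. Integrating (1.1) shows that $V=\int_{t_k-1}^{t_k}v\,dt$ satisfies
\[
\|V_{xx}-F(\cdot,V)\|\le CA_k,\qquad V_x(L)=0,\qquad|V_x(0)|\le CA_k.
\]
The last bound holds because $-V_x(0)$ is a sum of $1/\Delta$ charges. We subtract the equation of $v^*$, multiply by $V-v^*$ and use (iii):
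\[
\int_0^L\big(|(V-v^*)_x|^2+M^{-1}|V-v^*|^2\big)dx\le CA_k\|V-v^*\|.
\]
By the Sobolev inequality, $\|V-v^*\|\le CA_k$. Since $|V(0)-c|\le CA_k$, the claim follows.

\emph{2. The cell nearly determines the state.} Consider two regular cycles with the same cell, of scale $d$, belonging to closed-loop solutions $X$ and $\bar X$ of the same cable. Translate each solution so that its cycle starts at time $0$. These integer translations preserve $X^*,\theta^\circ,y^\circ$. On $[-N,0]$ the electrode potentials differ by at most $d/N$. The charges differ by at most $3d/N$ at the nodes, because both error levels are at most $d/N$. We claim that
\begin{equation}
\|X(0)-\bar X(0)\|\le Cd/N. \tag{3.12}
\end{equation}
In case A, Theorem 2.2 on $[-N,0]$ with the rate $2\nu$, together with (3.11), bounds the left-hand side by $C(e^{-2\nu N}de^{\nu N}+d/N)$. This gives (3.12).

In case B, let $r\ge0$ be the least integer such that $C_1de^{\nu r}\ge1$ or $r=N$. By (3.11), $\int_{-r}^0\|\bar v-v^*\|\,dt\le e^\nu/\nu$. So $\bar X$ is of type $(K',\gamma^*)$ on $[-r,0]$, and
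\[
\|X(0)-\bar X(0)\|\le C\big(e^{-\nu'r}\|X(-r)-\bar X(-r)\|+d/N\big).
\]
If $r=N$, then (3.11) gives (3.12). If $r<N$, then $e^{-\nu r}\le C_1d$, and Theorem 2.2 on $[-N,-r]$ gives
\[
\|X(-r)-\bar X(-r)\|\le C\big(e^{-\gamma_0(N-r)/3}+d/N\big).
\]
The resulting bound is $Cd\,(e^{-(\nu'-\nu)r-\gamma_0(N-r)/3}+1/N)$, which again gives (3.12).

\emph{3. The winning entry.} Fix a cell. If no regular cycle has this cell, there is nothing to prove. Otherwise fix one, with solution $\bar X$ translated as above. Let $Z$ be the solution given by Theorem 2.1 which starts from $\bar X(0)$ and approaches $X^*$. Write its electrode potential as $\theta^\circ+\zeta$. By (2.8) and (3.11),
\[
\|Z(t)-X^*(t)\|\le C_sC_1de^{-\nu t},\qquad|\zeta(t)-\zeta(s)|\le C_sC_1d|t-s|^{1/2}.
\]
By (2.8), (3.9) and (3.8), we also have $|\zeta|\le B$ for $t\ge0$ and $|\zeta|\le R$ for $t\ge T/2$. If $N\ge2C_sC_1$, there is $\phi\in\Phi$ which is within $1/N$ of $(\zeta-\zeta(0))/d$ at every node of $[0,T]$.

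Suppose that $\phi$ is used in any regular cycle $k$ with this cell, and let $X$ be the translated solution. Then $|\vartheta(0)-\zeta(0)|\le d/N$. Truncation does not increase the distance from $\zeta$, so $|\vartheta-\zeta|\le2d/N$ at the nodes. The nodes are $N^{-2}$ apart, hence $|\vartheta-\zeta|\le Cd/N$ on $[0,T]$. By (2.4) and (3.12),
\[
\|X(t)-Z(t)\|\le Ce^{CT}d/N,\qquad0\le t\le T.
\]
For $N$ large in terms of $T$, this and (3.11) give
\[
\|X(t)-X^*(t)\|\le2C_sC_1de^{-\nu t}\quad\text{on }[-1,T],\qquad\xi\le d/N\le de^{-\nu T}.
\]
By (2.5) and (3.4), $|\vartheta-c^*|+|Y|\le Cde^{-\nu t}$ on $[0,T]$. By (3.10) the same holds at all earlier times. Taking $c=c^*$ in Step 1 and using $d\le2a_k$, we find
\[
a_{k+1}\le C_2e^{-\nu T}a_k.
\]
We fix $T$ so that (3.8) holds and $C_2e^{-\nu T}\le e^{-\mu T}$, and then we fix $N$ as required above. This proves (b).

\emph{4. An arbitrary entry.} From now on constants may depend on $T,N,\rho$. In any late cycle, Step 4 and (3.10) give
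\[
|\vartheta-c^*|\le|\vartheta(t_k)-c^*|+Nd_k\le CA_k.
\]
By (2.4) and (3.11), $\|X-X^*\|\le CA_k$ on $[t_k-1,t_{k+1}]$. Then (2.5), (3.4) and (3.10) give $a_{k+1}\le CA_k$, which proves (a). \hfill$\square$

\medskip

\noindent\textbf{Proof of Theorem 3.1.} The sliding mode is given by (3.3). Since $|\vartheta|\le B$ and $|I|\le\rho$, we have $a_k\le C$ for all $k$.

By (3.10), the integers which make up the cell of a regular cycle of scale $d$ lie within a fixed distance of $Nc^*/d$ or of $0$. Hence the regular cycles of a given scale have at most $N_0$ different cells, where $N_0$ does not depend on the scale.

Let $\eta=\varepsilon/C_3$ and assume $N\xi\le\eta/(2C_3)$. Let $k_1$ be the first late index with $e^{-\nu(t_{k_1}-t_*)}\le\eta/(2C_3)$. Then
\begin{equation}
t_{k_1}\le T^*+C\log(2/\varepsilon). \tag{3.13}
\end{equation}
Call a cycle $k\ge k_1$ \emph{large} if $d_k\ge\eta/C_3$. Large cycles are regular, and they have at most $C\log(2/\varepsilon)$ different scales. Each failure moves the entry of the corresponding cell one step in the cyclic order. By Lemma 3.2(b), a cell of such a scale never fails again once its entry is the winning one. The number $n_f$ of failed large cycles therefore satisfies
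\[
n_f\le CN_0|\Phi|\log(2/\varepsilon).
\]

Put $\ell_k=\log^+(a_k/\eta)$, so that $\ell_{k_1}\le C\log(2/\varepsilon)$. For $k\ge k_1$, Lemma 3.2(a) and Step 2 leave three possibilities:
\begin{itemize}
\item the cycle is not large; then $A_k\le\eta/C_3$ and $\ell_k=\ell_{k+1}=0$;
\item it is large and fails; then $\ell_{k+1}\le\ell_k+\log C_3$;
\item it is large and does not fail; then $\ell_{k+1}\le(\ell_k-\mu T)^+$.
\end{itemize}
A cycle of the third kind with $\ell_k>0$ either lowers $\ell$ by at least $\mu T$ or brings it to zero. The former happens at most $(\ell_{k_1}+n_f\log C_3)/(\mu T)$ times, and the latter at most $n_f+1$ times. Thus $\ell_k>0$ for at most $C\log(2/\varepsilon)$ indices $k\ge k_1$.

In every other cycle $k\ge k_1$ we have $A_k\le\eta$, and so $\|X-X^*\|\le\varepsilon$ throughout the cycle. Together with (3.13), this proves (3.5) and the boundedness of the exceptional set.

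If $\xi=0$, every $\varepsilon\in(0,1]$ is admissible, so $X(t)\to X^*$. Then $\theta(t)\to c^*$, and $\theta'\to0$ because $\theta$ is affine between equally spaced nodes. The function $u=v-v^*-(\theta-c^*)$ vanishes at $x=0$ for $t\ge T^*$, and both $u$ and $Pu$ tend to zero uniformly. By odd reflection and the interior estimate, $I=-u_x(\cdot,0)\to0$. \hfill$\square$

\medskip

\noindent\textbf{Proof of Theorem 3.2.} We fill the table with the winning entries. A regular cycle then does not fail, and to the other late cycles we apply Lemma 3.2(a). For every late $k$ this gives
\[
a_{k+1}\le\max\big\{e^{-\mu T}a_k,\ C_3e^{-\nu(t_k-t_*)},\ C_3N\xi\big\}.
\]
Since $a_k\le C$ and $\mu<\nu$, induction yields $A_k\le C(e^{-\mu(t_k-t_*)}+\xi)$. Lemma 3.2(a) now gives (3.7) in all late cycles. The remaining part of $[T^*,\infty)$ has bounded length and is covered by (3.3). \hfill$\square$

\section{Optimality of the rate}

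The potential is smooth in space while the gates need not be. A singularity of the gates therefore fades only at their own rate, whatever is done at the electrode.

\medskip

\noindent\textbf{Theorem 4.1.} \textit{Let} (i)--(ii) \textit{hold and let $X^*$ be a $1$-periodic solution. Suppose that, for some $j$, $x\in(0,L)$ and $c>0$, the initial state satisfies}
\begin{equation}
|w_0^j(x')-w_0^j(x)|\ge\frac{c}{\big|\log|x'-x|\big|}\qquad\text{for all }x'\ne x\text{ near }x. \tag{4.1}
\end{equation}
\textit{Then every solution which starts from this state and has $\|X(t)-X^*(t)\|\to0$ satisfies}
\[
\liminf_{t\to\infty}\frac1t\log\|X(t)-X^*(t)\|\ge-\gamma_j(x).
\]

\noindent\textbf{Proof.} The solution is bounded, so the rescaled interior estimate gives $|v_x|\le C(1+t^{-1/2})$ near $x$. The difference $D(t)=w^j(t,x')-w^j(t,x)$ therefore satisfies
\[
|D'+h_1^j(v(t,x))D|\le C(1+t^{-1/2})|x'-x|.
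\]
Since $h_1^j(v)$ is bounded below by a positive constant,
\[
\Big|D(t)-D(0)\exp\Big(-\int_0^th_1^j(v(s,x))\,ds\Big)\Big|\le C|x'-x|.
\]
The same estimate applies to $X^*$. By periodicity, the corresponding difference $D^*$ satisfies $|D^*(t)|\le C|x'-x|$ for all $t$.

Since $\|v(t)-v^*(t)\|\to0$, the integral above equals $\gamma_j(x)t+o(t)$. Choosing $|x'-x|=e^{-2\gamma_j(x)t}$ and using (4.1), we get for large $t$
\[
2\|X(t)-X^*(t)\|\ge|D(t)-D^*(t)|\ge\frac{c}{2\gamma_j(x)t}e^{-\gamma_j(x)t+o(t)}-Ce^{-2\gamma_j(x)t}.
\]
The assertion follows. \hfill$\square$

\medskip

For each $j$ and $x$, the states satisfying (4.1) are dense, and $\gamma_j(x)$ can be taken arbitrarily close to $\gamma^*$. Hence Theorem 3.2 fails for $\mu>\gamma^*$, for any controller, and the order $\log(1/\varepsilon)$ in (3.5) cannot be improved.

The results have several limits. Theorem 3.1 bounds the total duration of the excursions from rest. It does not bound the time of the last one, and it does not assert Lyapunov stability. The table of Theorem 3.2 is shown to exist but is not computed. Finally, our bounds for the gain, the transient potentials and the size of the table grow very fast with the length, and we do not claim that they are physiological. What the theorems establish is that, within the model, neither the length of the axon nor ignorance of its conductances prevents a single electrode from stopping repetitive firing.

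\end{document}
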